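# Classification of Feasible Sets with Support Projection and Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a subset of a Euclidean space $V$. We call $\Omega$ a support projection set if, in orthonormal coordinates that may vary from point to point, one projects onto $\Omega$ by deleting the negative coordinates and keeping the $s$ largest of the others. Sparse nonnegative vectors and low-rank positive semidefinite matrices are the familiar examples. We prove that the support projection sets are exactly the sets of elements of rank at most $s$ in symmetric cones. No symmetry, smoothness or algebraic structure is assumed. We also determine all sets whose projection is ordinary hard thresholding, which gives a converse to the Eckart–Young theorem. Besides matrix spaces and exceptional spaces, this second list contains infinitely many models that do not come from a group action. The gradient support projection algorithm and its full convergence extend to every set on both lists.

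## 1 Introduction

This paper concerns the feasible sets $\Omega$ for which
$$\min\ f(x)=\tfrac12\|Ax-b\|^2\qquad\text{s.t.}\quad x\in\Omega \tag{1}$$
can be treated by gradient steps followed by thresholding. Here $\Omega$ lies in a finite-dimensional Euclidean space $V$, and $P_\Omega(z)$ denotes the set of points of $\Omega$ nearest to $z$.

Fix $s\ge1$, and let $S^k=\{t\in\mathbb R^k:\|t\|_0\le s\}$ and $S^k_+=S^k\cap\mathbb R^k_+$. The projection $P_{S^k}$ is hard thresholding, which keeps $s$ entries of largest magnitude. Pan, Xiu and Zhou [20, Proposition 3.1] based their gradient support projection algorithm on the formula
$$P_{S^k_+}=P_{S^k}\circ P_{\mathbb R^k_+}. \tag{2}$$
The same two formulas project onto low-rank matrices and low-rank positive semidefinite matrices, once they are applied to singular values or eigenvalues. We ask for all sets on which they work.

**Definition 1.1.** Let $D^k=S^k$ (the *signed case*) or $D^k=S^k_+$ (the *nonnegative case*). A linear isometry $c:\mathbb R^k\to V$ is a *frame* of $\Omega$, of length $k$, if
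$$c\big(P_{D^k}(t)\big)\subseteq P_\Omega\big(c(t)\big)\qquad\text{for all }t\in\mathbb R^k. \tag{3}$$
Suppose that the ranges of the frames cover $V$ and that some frame has length greater than $s$. Then $\Omega$ is a *hard thresholding set* of level $s$ in the signed case, and a *support projection set* of level $s$ in the nonnegative case.

Many sufficient conditions for such formulas are known, beginning with Eckart and Young [9]. Tam [22] treated sparse nonnegative vectors together with low-rank semidefinite matrices, and Beck and Hallak [4] treated sparse symmetric sets. General frameworks include the normal decomposition systems of Lewis [16, 17], the isometric hyperbolic polynomials of Bauschke, Güler, Lewis and Sendov [3], and the Fan–Theobald–von Neumann systems of Gowda [12]. Each of these starts from an eigenvalue map satisfying a trace inequality.

The closest converse results assume symmetry or smoothness. Dadok [8] classified the polar representations of compact groups. Barnum and Hilgert [2] derived Jordan algebras from spectral convex bodies whose symmetry group is transitive on frames. Terng [23] and Thorbergsson [24] determined the structure of isoparametric submanifolds, which are smooth by definition. To our knowledge, no converse has been obtained from the projection formula alone.

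We obtain one in three steps. Firstly, we show that (3), for one set and one level $s$, forces a trace inequality. Secondly, by studying tangent and normal cones, we prove that the frames form a smooth isoparametric family. These two steps are self-contained. Finally, we apply the structure theorems for such families to list all hard thresholding sets (Theorem 4.1) and all support projection sets (Theorem 4.2).

The three steps occupy Sections 2, 3 and 4. Section 5 returns to the algorithm, Section 6 gives examples, and Section 7 concludes.

## 2 Frames and the Trace Inequality

We treat both cases of Definition 1.1 together. Every point has a nearest point in $\Omega$, so $\Omega$ is closed. For a frame $c$ of length $k$, (3) gives
$$\operatorname{dist}(c(t),\Omega)=\operatorname{dist}(t,D^k),\qquad c^{-1}(\Omega)=D^k. \tag{4}$$
The frames of a given length form a compact set. Let $r>s$ be the largest length and $\mathcal F$ the set of frames of length $r$. Write $D=D^r$, $T=P_D$ and $c_i=c(e_i)$.

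Let $G$ be the group of signed permutations of $\mathbb R^r$ in the signed case, and of permutations in the nonnegative case. Then $c\circ g\in\mathcal F$ for $c\in\mathcal F$ and $g\in G$.

Every orthogonal map preserving $D$ lies in $G$. In the nonnegative case it preserves $\operatorname{conv}D=\mathbb R^r_+$. In the signed case it permutes the coordinate $s$-planes, and hence the axes.

A vector $t$ is *regular* if the numbers $|t_i|$ are distinct and nonzero. We shall often use
$$2\langle z-y,\,y'-y\rangle\le\|y'-y\|^2\qquad\text{for }y\in P_\Omega(z),\ y'\in\Omega. \tag{5}$$

### 2.1 Uniqueness of Frames

**Lemma 2.1.** *If $T(t)$ is a single point $v$, then there is $C$ such that*
$$\|y'-c(v)\|\le C\|z'-c(t)\|\qquad\text{for all }c\in\mathcal F,\ z'\in V,\ y'\in P_\Omega(z').$$
*In particular, $c(v)$ is the only nearest point to $c(t)$.*

**Proof.** Since there is no tie, $v\in T(v+(1+\kappa)(t-v))$ for some $\kappa>0$. Put $z=c(t)$, $y=c(v)$ and $h=y'-y$. By (5), $2(1+\kappa)\langle z-y,h\rangle\le\|h\|^2$ and $2\langle y'-z',h\rangle\le\|h\|^2$. Hence
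$$\|h\|^2=\langle z'-z,h\rangle+\langle z-y,h\rangle+\langle y'-z',h\rangle\le\|z'-z\|\|h\|+\frac{2+\kappa}{2+2\kappa}\|h\|^2 ,$$
and we may take $C=2+2/\kappa$. $\square$

**Lemma 2.2.** *Let $U\subseteq\mathbb R^r$ be a subspace containing a regular vector. Suppose that $T(u)\in U$ whenever $u\in U$ and $T(u)$ is a single point. Then $U=\mathbb R^r$.*

**Proof.** Let $t\in U$ be regular. In the nonnegative case, if $t$ has at most $s$ positive entries, replace it by $|t|=2T(t)-t\in U$. After applying an element of $G$, we may assume $t_1>\dots>t_r$ and $t_{s+1}>0$. In the signed case we may also assume $t_r>0$.

The vector $v=T(t)$ lies in $U$. For $\theta$ slightly larger than $t_s/t_{s+1}$,
$$T\big(v+\theta(t-v)\big)=v-t_se_s+\theta t_{s+1}e_{s+1}.$$
Two values of $\theta$ give $e_s,e_{s+1}\in U$.

Fix $K>\|t\|$. Suppose $1\le j<s$ and $e_{j+1},\dots,e_{s+1}\in U$. Then $U$ contains
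$$t_1e_1+\dots+t_je_j+K(e_{j+1}+\dots+e_{s+1}),$$
and $T$ deletes exactly its $j$th entry. So $e_j\in U$, and by induction $e_1,\dots,e_{s+1}\in U$.

Finally, obtain $t'\in U$ from $t$ by deleting every entry $j$ with $e_j\in U$. Suppose $t'\ne0$. Let $t'_j$ be its entry of largest magnitude, and choose the sign of $t'$ so that $t'_j>0$. Thresholding $K(e_1+\dots+e_{s-1})+t'$ shows that $e_j\in U$, a contradiction. Thus $t'=0$ and $U=\mathbb R^r$. $\square$

**Lemma 2.3.** *Let $t$ be regular and $c\in\mathcal F$.*

*(i) Every frame whose range contains $c(t)$ equals $c\circ g$ for some $g\in G$.*

*(ii) There is $C$ such that $\|d-c\|\le C\|d(t)-c(t)\|$ for all $d\in\mathcal F$.*

*(iii) If $w\perp\operatorname{ran}c$, then there are $d^\varepsilon\in\mathcal F$ with $d^\varepsilon(t)=c(t)+\varepsilon w+O(\varepsilon^2)$ as $\varepsilon\to0$.*

**Proof.** (i) Let $d$ be such a frame. Every point of $\operatorname{ran}d$ has a nearest point of $\Omega$ lying in $\operatorname{ran}d$. By the uniqueness in Lemma 2.1, the subspace $c^{-1}(\operatorname{ran}d)$ satisfies the hypotheses of Lemma 2.2. Since $r$ is the largest length, $\operatorname{ran}d=\operatorname{ran}c$. By (4), the orthogonal map $c^{-1}d$ preserves $D$, so it lies in $G$.

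(ii) Let $U$ consist of those $u$ for which $\|d(u)-c(u)\|\le C_u\|d(t)-c(t)\|$ for some $C_u$ and all $d\in\mathcal F$. This subspace contains $t$. It satisfies the other hypothesis of Lemma 2.2, by Lemma 2.1 with $z'=d(u)$ and $y'=d(T(u))$. Hence $U=\mathbb R^r$.

(iii) We first show that
$$d^{\top}c=I+O(\|d-c\|^2)\qquad\text{for }d\in\mathcal F .$$
For the diagonal entries, $\langle c_i,d_i\rangle=1-\frac12\|c_i-d_i\|^2$. Now let $u\in D$ have exactly $s$ nonzero entries, with $u_j=0$. Then $T(u\pm\kappa e_j)=u$ for small $\kappa>0$, and (5) gives
$$2\kappa|\langle c_j,d(u)\rangle|\le\|d(u)-c(u)\|^2 .$$
Such vectors $u$ span $e_j^\perp$, which settles the other entries.

Write $c(t)+\varepsilon w=d^\varepsilon(t^\varepsilon)$ with $d^\varepsilon$ a frame. By compactness and (i), $d^\varepsilon$ has length $r$ for small $\varepsilon$. After composing with elements of $G$, we also have $\eta:=\|d^\varepsilon-c\|\to0$. Then
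$$t^\varepsilon=(d^\varepsilon)^\top\big(c(t)+\varepsilon w\big)=t+O(\eta^2+|\varepsilon|\eta).$$
By (ii), $\eta=O(\|t^\varepsilon-t\|+|\varepsilon|)=O(\eta^2+|\varepsilon|)$. Therefore $\eta=O(\varepsilon)$ and $t^\varepsilon=t+O(\varepsilon^2)$. $\square$

### 2.2 The Trace Inequality

**Theorem 2.1.** *The ranges of the frames in $\mathcal F$ cover $V$, so that $\Omega=\bigcup_{c\in\mathcal F}c(D)$. Moreover,*
$$\langle c(t),d(u)\rangle\le\max_{g\in G}\langle gt,u\rangle\qquad\text{for all }c,d\in\mathcal F,\ t,u\in\mathbb R^r. \tag{6}$$
*Conversely, suppose a family of linear isometries $\mathbb R^r\to V$ covers $V$ and satisfies (6). Then, for every level $s<r$, its members are frames of $\bigcup_c c(D)$.*

**Proof.** Let $y\in V$, let $t$ be regular, and let $c^*\in\mathcal F$ maximize $\langle y,c(t)\rangle$. For $w\perp\operatorname{ran}c^*$, Lemma 2.3(iii) gives $\varepsilon\langle y,w\rangle\le O(\varepsilon^2)$ for both signs of $\varepsilon$. Hence $y\in\operatorname{ran}c^*$.

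If $y=d(u)$ with $u$ regular, then $c^*=d\circ g$ by Lemma 2.3(i). The maximum therefore equals $\langle gt,u\rangle$. This proves (6) for regular $t$ and $u$, and the general case follows by continuity.

For the converse, let $v\in D$. By (6),
$$\|c(t)-d(v)\|\ge\min_{g\in G}\|t-gv\|\ge\operatorname{dist}(t,D),$$
and every point of $c(T(t))$ attains this bound. $\square$

## 3 Normal Cones and Smoothness

In the nonnegative case, (6) with $t=e_i$ and $u=-e_j$ gives
$$\langle c_i,d_j\rangle\ge0\qquad\text{for }c,d\in\mathcal F, \tag{7}$$
and so $\langle c(t),d(u)\rangle\le\langle c(|t|),d(|u|)\rangle$.

Let $G^\pm$ be the group of signed permutations, and put $\mathcal E=\{c\circ g:c\in\mathcal F,\ g\in G^\pm\}$. In both cases $\mathcal E$ is compact, covers $V$, and satisfies (6) with $G^\pm$ in place of $G$. In this section, "frame" means a member of $\mathcal E$, and (6) refers to this version.

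### 3.1 The Coordinate Map

Let $\mathcal C=\{t:t_1\ge\dots\ge t_r\ge0\}$. This cone is generated by the vectors $\omega_k=e_1+\dots+e_k$. By (6), the numbers $\langle\omega_k,\omega_l\rangle-\langle c(\omega_k),d(\omega_l)\rangle$ are nonnegative. For $k=l$ they equal $\frac12\|c(\omega_k)-d(\omega_k)\|^2$. Hence, for $t=\sum a_k\omega_k$ and $u=\sum b_k\omega_k$ in $\mathcal C$,
$$\|c(t)-d(u)\|^2\ge\|t-u\|^2+\sum_ka_kb_k\|c(\omega_k)-d(\omega_k)\|^2 . \tag{8}$$

Every $z\in V$ equals $c(t)$ for some frame $c$ and some $t\in\mathcal C$. By (8), $\lambda(z):=t$ is well defined and Lipschitz. On the open set $V_{\rm reg}$ where $\lambda(z)$ is regular, (8) also shows that the frame is unique and locally Lipschitz in $z$. We denote it by $c^z$.

For $z,z'\in V_{\rm reg}$, (6) gives
$$\langle c^z(\omega_k),z'-z\rangle\le\langle\omega_k,\lambda(z')-\lambda(z)\rangle\le\langle c^{z'}(\omega_k),z'-z\rangle .$$
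Thus $\lambda$ is locally $C^{1,1}$ on $V_{\rm reg}$, with $\nabla\lambda_i(z)=c^z_i$.

### 3.2 Tangent Cones and Normal Spaces

For $t\in\mathbb R^r$, let $L_t=\{c(t):c\in\mathcal E\}$. For $p\in L_t$, let $N(p)$ be the orthogonal complement of the Bouligand tangent cone of $L_t$ at $p$. It is the linear subspace
$$N(p)=\{w:\ \langle w,p'-p\rangle=o(\|p'-p\|)\text{ as }p'\to p\text{ in }L_t\}.$$
Since $L_t$ lies on a sphere about the origin, $\langle p,p-p'\rangle=\frac12\|p-p'\|^2$ for $p,p'\in L_t$.

Given $t$ and $u$, choose $\kappa>0$ such that $\langle t\pm\kappa u,\,t-gt\rangle\ge0$ for all $g\in G^\pm$. This is possible because $\langle t,t-gt\rangle>0$ whenever $gt\neq t$. By (6), $d(t)$ then maximizes $\langle d(t\pm\kappa u),\cdot\rangle$ over $L_t$. Consequently,
$$|\langle d(u),p'-d(t)\rangle|\le\frac1{2\kappa}\|p'-d(t)\|^2\qquad\text{for all }d\in\mathcal E,\ p'\in L_t . \tag{9}$$

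**Lemma 3.1.** *For $p\in L_t$, the space $N(p)$ is the union of the ranges of the frames $d$ with $d(t)=p$.*

**Proof.** These ranges lie in $N(p)$ by (9). Conversely, let $w\in N(p)$ and $\varepsilon>0$. Choose a frame $d^\varepsilon$ whose range contains $p+\varepsilon w$. By (6), after a signed permutation the point $p_\varepsilon=d^\varepsilon(t)$ maximizes $\langle p+\varepsilon w,\cdot\rangle$ over $L_t$. Comparison with $p$ gives
$$\tfrac12\|p_\varepsilon-p\|^2\le\varepsilon\langle w,p_\varepsilon-p\rangle .$$
It follows first that $p_\varepsilon\to p$, and then that $p_\varepsilon-p=o(\varepsilon)$. The range of $d^\varepsilon$ contains $w-(p_\varepsilon-p)/\varepsilon$. Hence any limit frame $d$ has $d(t)=p$ and $w\in\operatorname{ran}d$. $\square$

**Lemma 3.2.** *Let $c^\varepsilon=c+\varepsilon\dot c+o(\varepsilon)$ be a curve of frames with $\dot c(t)=0$. Then $\dot c(u)\in N(c(t))$ for every $u$.*

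**Proof.** Put $p=c(t)$ and $p_\varepsilon=c^\varepsilon(t)=p+o(\varepsilon)$. Fix $K>0$. For $p'\in L_t$, let $\delta=\|p'-p\|$ and $\varepsilon=K\delta$. We have
$$\langle c^\varepsilon(u)-c(u),p'-p\rangle=\langle c^\varepsilon(u),p'-p_\varepsilon\rangle-\langle c^\varepsilon(u),p-p_\varepsilon\rangle-\langle c(u),p'-p\rangle .$$
As $\delta\to0$, the left side is $K\delta\langle\dot c(u),p'-p\rangle+o(\delta^2)$. By (9), the right side has absolute value at most $\delta^2/\kappa+o(\delta^2)$. Thus
$$\limsup_{\delta\to0}\frac{|\langle\dot c(u),p'-p\rangle|}{\delta}\le\frac1{\kappa K},$$
and $K$ is arbitrary. $\square$

### 3.3 Root Spaces

We call the unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, the *roots*. A vector is regular exactly when it is orthogonal to no root. The reflection in each hyperplane $\rho^\perp$ belongs to $G^\pm$.

Let $\rho$ be a root, and let $t$ be orthogonal to $\rho$ and to no other root. After a signed permutation, $t=\sum a_k\omega_k\in\mathcal C$ with exactly one $a_k$ equal to zero, and the remaining $\omega_j$ span $\rho^\perp$. So (8) shows that $d(t)=c(t)$ if and only if $d=c$ on $\rho^\perp$.

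Define $E_\rho(c)$ by the orthogonal decomposition
$$N(c(t))=\operatorname{ran}c\oplus E_\rho(c),\qquad m_\rho(c)=\dim E_\rho(c). \tag{10}$$
By Lemma 3.1, the unit vectors of $\mathbb Rc(\rho)\oplus E_\rho(c)$ are exactly the vectors $d(\rho)$, where $d$ is a frame agreeing with $c$ on $\rho^\perp$. This has three consequences:

- The space $E_\rho(c)$ does not depend on $t$.
- The function $m_\rho$ is upper semicontinuous, because $\mathcal E$ is compact.
- For every unit vector $w\in E_\rho(c)$ and every $\theta$, the following map is a frame:
$$d^\theta(u)=c(u)+\langle\rho,u\rangle\big((\cos\theta-1)\,c(\rho)+\sin\theta\,w\big). \tag{11}$$

**Theorem 3.1.** *For every frame $c$ there is an orthogonal decomposition*
$$V=\operatorname{ran}c\oplus\bigoplus_\rho E_\rho(c).$$
*Each $m_\rho$ is locally constant on $\mathcal E$.*

**Proof.** Let $\rho'\ne\rho$, and let $t$ be orthogonal to the root $\rho'$ only. The curve $d^\theta(t)$ from (11) lies in $L_t$ and has the nonzero velocity $\langle\rho,t\rangle w$ at $\theta=0$. Hence $w\perp N(c(t))$, which gives $E_\rho(c)\perp E_{\rho'}(c)$. In particular,
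$$\sum_\rho m_\rho(c)\le\dim V-r .$$

By Rademacher's theorem, at almost every $z\in V_{\rm reg}$ the map $z\mapsto c^z$ is differentiable and the Hessians of the $\lambda_i$ are symmetric. Fix such a point, and put $c=c^z$ and $\lambda=\lambda(z)$. Let $H(u)$ be the derivative of $z\mapsto c^z(u)$. It is a symmetric operator, linear in $u$.

The frame $c^z$ is locally constant along $\operatorname{ran}c$, so $H(u)$ vanishes on $\operatorname{ran}c$. Differentiating $z=c^z(\lambda(z))$ gives $H(\lambda)w=w$ for $w\perp\operatorname{ran}c$. The frame at $d^\theta(\lambda)$ is $d^\theta$, so differentiating (11) gives
$$H(u)w=\frac{\langle\rho,u\rangle}{\langle\rho,\lambda\rangle}\,w\qquad\text{for }w\in E_\rho(c). \tag{12}$$

Let $E'$ be the orthogonal complement of $\operatorname{ran}c\oplus\bigoplus E_\rho(c)$. It is invariant under every $H(u)$. Suppose $E'\ne\{0\}$. Choose a generic $u$, so that no point of the line $u+\mathbb R\lambda$ is orthogonal to two roots. Take an eigenvector $w\in E'$ of $H(u)$, with eigenvalue $\beta$, and put $t=u-\beta\lambda$. Then $H(t)w=0$.

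Lemma 3.2, applied to the curve $c^{z+\varepsilon w}$, now gives $w=H(\lambda)w\in N(c(t))$. If $t$ is regular, then $N(c(t))=\operatorname{ran}c$ by (8) and Lemma 3.1. Otherwise $N(c(t))$ is given by (10). In both cases it is orthogonal to $E'$, a contradiction.

Thus $\sum m_\rho=\dim V-r$ on a set of frames that is dense, since $z\mapsto c^z$ is continuous and onto $\mathcal E$. Upper semicontinuity and the upper bound above give equality at every frame. Finally, integer-valued upper semicontinuous functions with constant sum are locally constant. $\square$

### 3.4 Smoothness

A smooth submanifold of $V$ is *isoparametric* if its normal bundle is flat and its principal curvatures along each parallel normal field are constant.

Fix a regular $\mu\in\mathcal C$ and a connected component $\mathcal E_0$ of $\mathcal E$. Let $\Phi$ be the set of roots with $m_\rho>0$ on $\mathcal E_0$.

**Theorem 3.2.** *The set $M=\{c(\mu):c\in\mathcal E_0\}$ is a compact connected isoparametric submanifold of $V$. Its parallel normal fields are the fields $c(\mu)\mapsto c(u)$. The point $c(u)$ is a focal point of $M$ at $c(\mu)$ exactly when $u$ is orthogonal to a root in $\Phi$. The frames in $\mathcal E_0$ cover $V$.*

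**Proof.** Taking traces in (12) gives
$$\Delta\lambda_i=\sum_\rho m_\rho(c^z)\frac{\rho_i}{\langle\rho,\lambda\rangle}$$
almost everywhere on $V_{\rm reg}$. Since $\lambda$ is locally $C^{1,1}$, this holds in the sense of distributions. By Theorem 3.1, the right side is locally a smooth function of $\lambda$. Repeated use of interior elliptic regularity shows that $\lambda$ is $C^\infty$ on $V_{\rm reg}$.

The gradients of the $\lambda_i$ are orthonormal. Hence $\lambda^{-1}(\mu)$ is a compact smooth submanifold with normal spaces $\operatorname{ran}c$, and $M$ is one of its components. By (12), the derivative of the normal field $c(u)$ is tangential and has the constant eigenvalues $\langle\rho,u\rangle/\langle\rho,\mu\rangle$, $\rho\in\Phi$. This proves the first three assertions.

For the last, every $y\in V$ is normal to $M$ at a maximizer of $\langle y,\cdot\rangle$ on $M$. $\square$

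**Remark 3.1.** Computing a Laplacian from the multiplicities is a classical device for smooth isoparametric families [19, 23]. The main point above is that the multiplicities are constant before smoothness is known. Related regularity questions for equidistant decompositions are studied by Kapovitch and Lytchak [14] and by Lytchak and Wilking [18]. Their results are not used here.

## 4 Classification

### 4.1 Hard Thresholding Sets

Table 1 lists the building blocks. Matrix spaces carry the real Frobenius inner product, scaled so that the frames are isometries, and $U$ denotes a unitary matrix. The *rank* of $c(t)$ is $\|t\|_0$.

**Table 1.** The elementary spaces.

| | Space | Frames | Length |
|---|---|---|---|
| (a) | $m\times n$ matrices over $\mathbb R,\mathbb C,\mathbb H$ | singular value decompositions | $\min(m,n)$ |
| (b) | Hermitian $n\times n$ matrices over $\mathbb R,\mathbb C,\mathbb H$, or over $\mathbb O$ with $n=3$ | spectral decompositions | $n$ |
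| (c) | complex symmetric, or quaternionic skew-Hermitian, $n\times n$ matrices | $U\operatorname{diag}(t)U^\top$, or $U\operatorname{diag}(\mathrm it)U^*$ | $n$ |
| (d) | real or complex skew-symmetric $n\times n$ matrices | normal forms with $2\times2$ blocks | $\lfloor n/2\rfloor$ |
| (e) | complexified Hermitian $3\times3$ matrices over $\mathbb O$ | images of $\operatorname{diag}(t)$ under $E_6\times U(1)$ | $3$ |
| (f) | traceless Hermitian $4\times4$ matrices over $\mathbb H$ | $\frac12U\operatorname{diag}(t_1+t_2+t_3,\ t_1-t_2-t_3,\ t_2-t_1-t_3,\ t_3-t_1-t_2)U^*$ | $3$ |
| (g) | $\mathbb R^p\oplus\mathbb R^q$ | $\big((t_1+t_2)a,(t_1-t_2)b\big)/\sqrt2$, with unit vectors $a,b$ | $2$ |
| (h) | $\mathbb R^n$, with a focal submanifold $X$ of an isoparametric hypersurface of the unit sphere having four principal curvatures | $c_1\in X$, and $c_2$ a unit normal to $X$ at $c_1$ in the sphere | $2$ |

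Sums of $1\times1$ real blocks give ordinary sparsity, and sums of $1\times n$ blocks give group sparsity. The hypersurfaces in (h) are completely known [6, 7]. They are the Clifford examples of [11] and two homogeneous families.

We use three published results about a compact connected isoparametric submanifold $M$.

**(F1)** ([23]; [21, Chapter 6].) The focal points in an affine normal space form finitely many hyperplanes. The reflections in them generate a finite group $W$ that permutes these hyperplanes. The submanifold $M$ is the product of a point and of full irreducible isoparametric submanifolds of mutually orthogonal subspaces. There is one factor for each irreducible factor of $W$, and the normal space splits accordingly.

**(F2)** A full irreducible $M$ of codimension one is a round sphere. In codimension two it is an isoparametric hypersurface of a sphere, with one principal curvature for each focal line. Suppose that $W$ has type $A_2$ [5] or that the codimension is at least three [24]. Then $M$ is a principal orbit of the isotropy representation of an irreducible symmetric space with Weyl group $W$. Its normal spaces are Cartan subspaces, and its parallel normal fields are equivariant [21].

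**(F3)** ([13, Chapter X].) Let $k\ge3$. The isotropy representations with Weyl group $A_{k-1}$ are the traceless parts of the spaces (b). Those with Weyl group $B_k$ or $D_k$ belong to
$$SO(m,k),\ SU(m,k),\ Sp(m,k);\quad Sp(k,\mathbb R),\ Sp(k,\mathbb C);\quad SO(n,\mathbb C),\ SO^*(2n);\quad E_{7(-25)};\quad SL(4,\mathbb H).$$
These five groups of entries give rows (a), (c), (d), (e) and (f). The last occurs because $D_3=A_3$.

**Theorem 4.1.** *A set $\Omega\subseteq V$ is a hard thresholding set of level $s$ if and only if, up to a linear isometry, $V$ is an orthogonal sum $V_1\oplus\dots\oplus V_l$ of spaces from Table 1, of total length greater than $s$, and*
$$\Omega=\Big\{x_1+\dots+x_l:\ x_j\in V_j,\ \sum_j\operatorname{rank}x_j\le s\Big\}.$$

**Proof.** *Necessity.* Apply Theorem 3.2. Join the indices $i$ and $j$ if $\Phi$ contains one of $(e_i\pm e_j)/\sqrt2$. Let $I$ be a connected component of this graph, with $k$ elements.

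Changing the signs of coordinates replaces $\mathcal E_0$ by another component. We may therefore assume that the edges of a spanning tree of $I$ are differences. By the reflection invariance in (F1), all differences within $I$ then belong to $\Phi$. If some $e_i$ with $i\in I$ belongs to $\Phi$, then so do all roots supported in $I$ (type $B_k$). Otherwise either no sum belongs to $\Phi$ (type $A_{k-1}$), or all sums do (type $D_k$, $k\geq2$).

By (12), $c(t)$ is constant on $\mathcal E_0$ when $t\perp\Phi$. Together with (F1), this splits $V$ into orthogonal subspaces $V_I$ with $c(\mathbb R^I)\subseteq V_I$ for all $c\in\mathcal E_0$. We identify each block.

*Case 1: type $A_{k-1}$.* The vector $e=\sum_{i\in I}c_i$ is constant. If $k=1$, then $V_I=\mathbb R$. If $k=2$, then $c_1-c_2$ runs over a round sphere in $e^\perp$, and we obtain (g) with $p=1$.

If $k\ge3$, (F2) and (F3) identify $V_I\cap e^\perp$ with a space of traceless Hermitian matrices. A fixed frame maps $\{t:\sum t_i=0\}$ onto a Cartan subspace, which we may take to be the diagonal one, and it preserves the root hyperplanes. Such an isometry is a permutation or the negative of one. We absorb the sign into the identification, and send $e$ to the identity matrix. By equivariance, all frames become spectral decompositions, as in (b).

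*Case 2: types $B_1$, $D_2$ and $B_2$.* In type $B_1$, the frame vector runs over the unit sphere of $V_I$, which is (a) with one row. In type $D_2=A_1\times A_1$, the vectors $c_1+c_2$ and $c_1-c_2$ run over spheres in orthogonal subspaces, which is (g). In type $B_2$, the factor of $M$ has four principal curvatures in a sphere. The vector $c_1$ runs over a focal submanifold, and $c_2$ is normal to it. This is (h).

*Case 3: types $B_k$ and $D_k$ with $k\ge3$.* By (F2) and (F3), $V_I$ is one of (a), (c), (d), (e), (f). The frames form one orbit of the isotropy group. They differ from the listed frames by an orthogonal symmetry of the root hyperplanes. Such a symmetry is a signed permutation, except in type $D_4$, where triality also occurs. Triality is induced by an automorphism of $\mathfrak{so}(4,4)$ or $\mathfrak{so}(8,\mathbb C)$ commuting with the Cartan involution. It can therefore be absorbed into the identification of $V_I$.

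Since $\mathcal E_0$ covers $V$, (4) gives $\Omega=\bigcup_{c\in\mathcal E_0}c(S^r)$. This is the stated set.

*Sufficiency.* By Theorem 2.1, it is enough to check that the listed frames cover the space and satisfy (6). Inequality (6) holds exactly when all row and column sums of the matrices $(|\langle c_i,d_j\rangle|)$ are at most one. Both properties therefore pass to orthogonal sums.

For (a)–(f), the two properties are the usual normal forms and von Neumann's trace inequality, in its form for Cartan subspaces [15, 17]. For (g), covering is clear, and (6) follows from the Cauchy–Schwarz inequality in each summand.

For (h), every unit vector lies on a great circle normal to $X$, so the frames cover the space. By Münzner [19], there is a polynomial $F$ that equals $\cos(4\operatorname{dist}(\cdot,X))$ on the sphere, where the spherical distance to $X$ is at most $\pi/4$. It satisfies $F(\cos\theta\,c_1+\sin\theta\,c_2)=\cos4\theta$ for all $\theta$. Hence $\pm c_1,\pm c_2\in X$, and
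$$\max_{a\in X}\langle a,c(t)\rangle=\max(|t_1|,|t_2|).$$
It follows that $|\langle a,c_1\rangle|+|\langle a,c_2\rangle|\le1$ for all $a\in X$, which gives the required sums. $\square$

### 4.2 Support Projection Sets

A Euclidean Jordan algebra is a direct sum of copies of $\mathbb R$, of spin factors (row (g) with $p=1$), and of the Hermitian matrix algebras in row (b). Its elements with nonnegative eigenvalues form a *symmetric cone*. These cones are exactly the homogeneous self-dual cones [10].

**Theorem 4.2.** *A set $\Omega\subseteq V$ is a support projection set of level $s$ if and only if $V$ is a Euclidean Jordan algebra of rank greater than $s$, with inner product $\operatorname{tr}(x\circ y)$ and symmetric cone $K$, and*
$$\Omega=\{x\in K:\ \operatorname{rank}x\le s\}.$$

**Proof.** Let $\Omega$ be a support projection set. By (7), the compact sets obtained from $\mathcal F$ by the different sign changes are disjoint. So we may choose $\mathcal E_0\subseteq\mathcal F$.

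Let $\rho\in\Phi$ and $c\in\mathcal E_0$. Formula (11) with $0\le\theta\le\pi$ joins $c$ to its composition with the reflection in $\rho^\perp$. If $\rho=e_i$ or $\rho=(e_i+e_j)/\sqrt2$, the reflected frame has $-c_i$ among its vectors. This contradicts (7).

Thus every block has type $A$, with no sign change needed. By Case 1 of the preceding proof, each $V_I$ is a Euclidean Jordan algebra, and the frames in $\mathcal E_0$ are Jordan frames. Hence $\Omega=\bigcup_{c\in\mathcal E_0}c(S^r_+)$ is the stated set.

Conversely, Jordan frames cover $V$ by the spectral theorem. For two Jordan frames, the matrix $(\langle c_i,d_j\rangle)$ is nonnegative because $K$ is self-dual. It is doubly stochastic because each frame sums to the unit element. Birkhoff's theorem gives (6), and Theorem 2.1 applies. $\square$

This also identifies a class of polynomials introduced in [3]. Let $p$ be homogeneous of degree $r\ge2$ and hyperbolic with respect to $e$, with $p(e)=1$. Let $\mu(x)$ list the roots of $\theta\mapsto p(x-\theta e)$ in nonincreasing order, and assume that $\mu(x)=0$ only for $x=0$. By [3, Section 4], $\|\mu(x)\|$ is a Euclidean norm, and $\langle x,y\rangle\le\langle\mu(x),\mu(y)\rangle$.

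The polynomial is called *isometric* if, for every $y$ and every value $t$ of $\mu$, there is $x$ with $\mu(x)=t$ and $\mu(x+y)=\mu(x)+\mu(y)$.

**Corollary 4.1.** *If $p$ is isometric and every nonincreasing vector is a value of $\mu$, then $p$ is the determinant of a Euclidean Jordan algebra.*

**Proof.** Call $x$ and $y$ aligned if $\langle x,y\rangle=\langle\mu(x),\mu(y)\rangle$. This holds whenever $\mu(x+y)=\mu(x)+\mu(y)$. Given $y$, choose such an $x$ with distinct roots. Then $z=x+y$ has distinct roots and is aligned with $y$. Put $c(t)=\sum t_i\nabla\mu_i(z)$.

If $w$ is aligned with $z$, the nonnegative function $\langle\mu(w),\mu(\cdot)\rangle-\langle w,\cdot\rangle$ vanishes at $z$. Its gradient vanishes there too, so $w=c(\mu(w))$. Hence $y\in\operatorname{ran}c$, and $\mu(c(t))=t$ for all nonincreasing $t$.

The polynomial identity $p(c(t)-\theta e)=\prod(t_i-\theta)$ therefore holds for all $t$. So the maps $c$ are isometries that cover $V$ and satisfy (6) for the permutation group. By Theorems 2.1 and 4.2 with $s=1$, $V$ is a Euclidean Jordan algebra in which the $c_i$ are orthogonal primitive idempotents. Its unit lies in the range of some $c$, so its rank is $r$. Thus $p(c(t))=\prod t_i=\det c(t)$. $\square$

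## 5 Gradient Support Projection Algorithm

Let $\Omega$ be any set from Theorem 4.1 or 4.2. Following [20], we call $x$ an *$\alpha$-stationary point* of (1) if $x\in P_\Omega(x-\alpha\nabla f(x))$. Starting from $x^0=0$, the algorithm writes
$$x^k-\alpha_k\nabla f(x^k)=c(t),\qquad c\in\mathcal F,$$
and takes $x^{k+1}\in c(T(t))$.

**Theorem 5.1.** *(i) A point $x$ is $\alpha$-stationary if and only if $x=c(t)$ and $\nabla f(x)=c(u)$ for some $c\in\mathcal F$, with $t\in T(t-\alpha u)$.*

*(ii) If $\ker A\cap\Omega=\{0\}$ and $0<\alpha\le\alpha_k\le\bar\alpha<1/\|A\|^2$, then $\{x^k\}$ converges to an $\alpha$-stationary point.*

**Proof.** (i) Sufficiency is (3). For necessity, put $z=x-\alpha\nabla f(x)$. The midpoint of $x$ and $z$ has $x$ as its only nearest point in $\Omega$. A frame whose range contains the midpoint therefore contains $x$ and $z$ in its range, and (4) gives the claim.

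(ii) The values $f(x^k)$ are nonincreasing. Since $\Omega$ is a closed cone meeting $\ker A$ only at $0$, the sequence is bounded. Every set in Theorems 4.1 and 4.2 is semialgebraic. For a closed semialgebraic set and these stepsizes, every bounded gradient projection sequence converges [1, Section 5]. Passing to the limit along a subsequence with $\alpha_k\to\alpha'\ge\alpha$ shows that the limit is $\alpha'$-stationary, and hence $\alpha$-stationary. $\square$

For $\Omega=S^N$, the kernel condition is the $s$-regularity assumed in [20].

## 6 Examples

The first example shows that Theorem 4.1 goes beyond the models obtained from groups. The other two show that neither requirement of Definition 1.1 can be dropped.

**Example 6.1.** Let $Q_0,\dots,Q_m$ be symmetric $2l\times2l$ matrices with $Q_iQ_j+Q_jQ_i=2\delta_{ij}I$, where $1\le m\le l-2$. Put
$$\Omega=\Big\{x:\ \sum_i\langle Q_ix,x\rangle^2=\|x\|^4\Big\}.$$
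This is the cone over a focal submanifold of a Clifford hypersurface [11], so it is a hard thresholding set of level one.

It is also the union of the $+1$ eigenspaces of the involutions $Q=\sum a_iQ_i$ with $\|a\|=1$. The squared distance from $z$ to such an eigenspace is $\frac12(\|z\|^2-\langle Qz,z\rangle)$. Hence
$$\tfrac12(z+Qz)\in P_\Omega(z)\qquad\text{when the unit vector }a\text{ maximizes }\sum_ia_i\langle Q_iz,z\rangle .$$
Infinitely many Clifford hypersurfaces are inhomogeneous [11]. For these, no group of isometries is transitive on a regular level set $L_t$. The frames therefore do not come from a normal decomposition system.

**Example 6.2.** Let $K$ be any self-dual cone. Moreau's decomposition writes $z=z_+-z_-$ with orthogonal $z_\pm\in K$. For orthonormal $c_1,c_2\in K$, we have $P_K(c(t))=c(P_{\mathbb R^2_+}(t))$. So with $s=2$, the frames of $K$ of length at most two cover $V$. The factor $P_{\mathbb R^k_+}$ in (2) alone thus allows every self-dual cone, such as the self-dual cone over a regular pentagon. Rigidity requires a frame of length greater than $s$.

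**Example 6.3.** Let $K$ be self-dual with $\dim V\ge2$, and let $\Omega=\partial K$ and $s=1$. If $z\notin\operatorname{int}K$, then $z_+\in P_\Omega(z)$. If $z\in\operatorname{int}K$ and $y\in P_\Omega(z)$, then $z-y$ is an inner normal at $y$. It lies in $\partial K$, is orthogonal to $y$, and satisfies $\|z-y\|\le\|y\|$.

Thus every $z$ has an orthogonal expansion for which (2) gives the correct answer at $z$ itself. Rigidity requires (3) for all coefficient vectors of the frame, as holds for vectors and matrices.

## 7 Conclusion

We have determined all sets whose projection is given in orthonormal frames by support projection or by hard thresholding. Support projection leads exactly to bounded rank in symmetric cones. Hard thresholding leads exactly to orthogonal sums of the spaces in Table 1. In both cases, validity of the formula at one level implies its validity at every level, and the gradient support projection algorithm converges under the analogue of $s$-regularity. It remains to describe the sets on which thresholding is optimal only up to a constant factor, and to treat infinite-dimensional spaces.
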